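\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\PO}{\mathcal P_\Omega}
\newcommand{\POc}{\mathcal P_{\Omega^\perp}}
\newcommand{\PT}{\mathcal P_{\mathrm T}}
\newcommand{\PTc}{\mathcal P_{\mathrm T^\perp}}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\fr}{\mathrm{fr}}

\begin{document}

\title{The Solution Path of Strongly Convex Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singular value thresholding completes a low-rank matrix $M$ by minimizing $\tau\|X\|_*+\frac12\|X\|_F^2$ subject to the observed entries. Zhang, Cai, Cheng and Zhu proved that the minimizer is $M$ once $\tau$ is large. We ask what the minimizer is when $\tau$ is not large. If the sampling ratio $p$ tends to zero, it is asymptotically the Euclidean projection of $M$ onto a ball of an explicit norm from free probability. If $p$ is fixed and the rows and columns of $M$ have nearly equal lengths, it is a multiple of $M$ plus a soft-thresholded semicircular matrix, with all coefficients in closed form. We also find, with the sharp constant at every $p$, the value of $\tau$ at which these paths become exactly $M$ for such equal-length matrices. For fixed $p$ the rank drops there from a positive fraction of the dimension to the rank of $M$.
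\end{abstract}

\section{Introduction}

Large matrix completion problems are often solved after adding a quadratic term to the nuclear norm. This makes the dual problem smooth, at the price of a parameter $\tau$. Small values of $\tau$ are attractive for computation, whereas the recovery theory covers only large ones.

In this paper we describe the solution for the values of $\tau$ that are too small for recovery. We find how the low-rank matrix is distorted, how large the error is, and where the error disappears.

\subsection{Convex programming}
Let $M\in\mathbb R^{n\times n}$ have rank $r$, and let each entry be observed independently with probability $p$. Write $\Omega$ for the observed set and $\PO$ for the map that sets all other entries to zero. The standard convex model is
\begin{equation}\label{nuc}
\text{minimize } \|X\|_*\quad\text{subject to } \PO X=\PO M .
\end{equation}
It recovers incoherent matrices from few entries \cite{CR,CT,Gr,Ch}. For incoherence parameter $\mu$, a sample of size $O(\mu rn\log n)$ is now known to suffice \cite{Ha,Yan}.

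\subsection{Strongly convex programming}
The singular value thresholding algorithm \cite{CCS} computes instead the unique solution $X_\tau$ of
\begin{equation}\label{svt}
\text{minimize } \Phi(X):=\tau\|X\|_*+\tfrac12\|X\|_F^2\quad\text{subject to } \PO X=\PO M .
\end{equation}
The path $\tau\mapsto X_\tau$ starts at the zero-filled matrix $X_0=\PO M$. Zhang, Cai, Cheng and Zhu \cite{ZCCZ} showed, under the hypotheses of \cite{CT}, that it has reached $M$ when $\tau\ge\frac4p\|\PO M\|_F$. Our question is: \emph{how does $X_\tau$ travel from $\PO M$ to $M$?}

We know of no earlier description of this path. Lai and Yin \cite{LY} proved that $\tau\ge10\|M\|$ gives exact recovery under conditions such as restricted isometry, which entry sampling does not satisfy. Bruer et al.\ \cite{BTCB} studied how much smoothing is compatible with exact recovery from rotationally invariant measurements. Sun and Zhang \cite{SZ} gave error bounds for a rescaled, penalized version of \eqref{svt} with noisy data.

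The closest work in method concerns a different problem. Feige and Grinberg \cite{FG} studied how small the top eigenvalue or the norm of a matrix can be when its entries are prescribed on a random graph. Potechin and Xu \cite{PX} then determined the Lov\'asz number of $G(n,1/2)$. Section~\ref{fixed} adapts their construction.

\subsection{Contributions and organization}
Let $\rho$ be the largest Euclidean norm of a row or column of $M$. Call $M$ \emph{balanced} if $\|M\|_F^2=(1-o(1))n\rho^2$ as $n\to\infty$. Sign matrices are balanced. With high probability, so are products $LR^*$ of independent Gaussian $n\times r$ factors with $\log n\ll r\ll n$. We prove three results for incoherent $M$.

First, if $p\to0$, then $X_\tau$ is asymptotically the projection of $M$ onto the ball of radius $\tau\sqrt p$ in the norm \eqref{free} below (Theorem~\ref{thm:sparse}). This needs no balance. For balanced $M$ it gives the straight line $X_\tau\approx\min\{1,\tau\sqrt p/(2\rho)\}M$.

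Second, for fixed $p$ and balanced $M$ we obtain the path and its error in closed form (Theorem~\ref{thm:dense}). The path ends at $\tau=\gamma(p)\rho$, where, for $0<\theta<\pi/2$,
\begin{equation}\label{param}
p=\frac2\pi\Big(\theta-\frac23\sin2\theta+\frac1{12}\sin4\theta\Big),\qquad
\gamma(p)^2=\frac{\pi\cos\theta}{2\big(\sin\theta-\theta\cos\theta-\frac13\sin^3\theta\big)} .
\end{equation}
One has $\gamma(p)\sim2/\sqrt p$ as $p\to0$, and $\gamma(p)\sim\frac{3\pi}8\sqrt{1-p}$ as $p\to1$.

Third, in both regimes recovery is exact just beyond $\gamma(p)\rho$, whether or not $M$ is balanced (Theorem~\ref{thm:exact}). For balanced $M$ this is the sharp threshold, and the bound of \cite{ZCCZ} exceeds it by a factor of order $\sqrt n$. For example, if $M$ is balanced and half of its entries are observed, then $X_\tau=M$ at $\tau=1.33\rho$, while $X_\tau$ has rank at least $0.61n$ at $\tau=1.32\rho$.

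Section 2 contains the notation, the assumptions and the results that we quote. Section 3 states and proves the theorems. Section 4 discusses what remains open.

\section{Preliminaries}

\subsection{Notations}
We write $\|A\|$, $\|A\|_*$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral, nuclear, Frobenius and largest-entry norms. The largest Euclidean norm of a row or column is $\|A\|_{\infty,2}$, so $\rho=\|M\|_{\infty,2}$. The entrywise product is $\circ$. Let $M=U\Sigma V^*$ be the compact singular value decomposition. The tangent space $\mathrm T$ has projection $\PT W=UU^*W+WVV^*-UU^*WVV^*$.

Put $q=1-p$, $\POc=\mathcal I-\PO$ and $\xi_{ij}=(1_{(i,j)\in\Omega}-p)/\sqrt{pq}$. The $\xi_{ij}$ are independent with mean $0$ and variance $1$, and
\begin{equation}\label{xi}
p^{-1}\PO A=A+\sqrt{q/p}\;\xi\circ A,\qquad q^{-1}\POc A=A-\sqrt{p/q}\;\xi\circ A .
\end{equation}

Let $\N$ be the set of all $2n$ row and column indices. When we form powers $A^k$, functions $F(A)$, or entries $A_{ij}$ and rows $A_i$ with $i,j\in\N$, we identify $A$ with its symmetric dilation $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$. For odd $F$, the matrix $F(A)$ is again a dilation, obtained by applying $F$ to the singular values. Frobenius norms, nuclear norms and inner products refer to the $n\times n$ matrices.

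Define
\begin{equation}\label{free}
\|A\|_\fr=\inf_{y\in(0,\infty)^{\N}}\ \max_{i\in\N}\Big(y_i+\sum_{j\in\N}\frac{A_{ij}^2}{y_j}\Big).
\end{equation}
The bracket is jointly convex and homogeneous in $(A,y)$, and $\|A\|_{\infty,2}\le\|A\|_\fr\le2\|A\|_{\infty,2}$. So \eqref{free} is a norm. It is nondecreasing in each $|A_{ij}|$.

All limits are as $n\to\infty$, along a deterministic sequence of nonzero matrices $M$. ``With high probability'' (w.h.p.) means with probability tending to one, and $o(\cdot)$ for random quantities is meant in probability. Constants $C,c>0$ do not depend on $n$ and may change between occurrences. Dividing $M$ and $\tau$ by $\rho$ divides $X_\tau$ by $\rho$, so \emph{all lemmas and proofs take $\rho=1$}.

\subsection{Existing results}
The following two assumptions are in force throughout.

\begin{assumption}[Incoherence]
All rows of $U$ and $V$ have norm at most $\epsilon:=\sqrt{\mu r/n}$.
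\end{assumption}

\begin{assumption}[Sampling]
One of the following holds.

{\rm(I)} $p\to0$ and $np/(\mu r\log^4n)\to\infty$.

{\rm(II)} $p\in(0,1)$ is fixed and $\mu r\le n^{1-c}$ for some $c>0$.
\end{assumption}

With $\rho=1$ we have $\|M\|_F^2\le n$ and $\|M\|_*\le\sqrt{rn}$. Since $M=MVV^*$, we also have $\|M\|_\infty\le\epsilon$.

\begin{lemma}[{\cite[Theorem 3]{ZCCZ}}]\label{lem:cert}
If some $Y=\PO Y$ satisfies $\PT Y=M+\tau UV^*$ and $\|\PTc Y\|\le\tau$, then $X_\tau=M$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 4.1]{CR}}]\label{lem:iso}
If $\epsilon^2\log n=o(p)$, then w.h.p.\ $\PT\PO\PT\succeq\frac p2\PT$.
\end{lemma}

\begin{lemma}[{\cite{BvH,Le}; see \cite[Theorem 1.4, Lemma 2.4]{BBvH}}]\label{lem:free}
Assume {\rm(I)}. If $A$ is deterministic, $\|A\|_{\infty,2}\le1$ and $\|A\|_\infty\le\epsilon$, then $\|\xi\circ A\|\le\|A\|_\fr+o(1)$.
\end{lemma}

Here \eqref{free} is Lehner's formula for the norm of the free model, restricted to diagonal matrices. The error term in the cited theorem is $O(\epsilon^{1/2}\log^{3/4}n+(\epsilon/\sqrt p)^{1/3}\log^{2/3}n)$.

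We also use three standard tools.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite{Tr}. A sum of independent centered matrices of size at most $n$, with norms at most $R$ and total variance at most $v$, has norm at most $C(\sqrt{v\log n}+R\log n)$ with probability $1-n^{-5}$.
\item \emph{Hypercontractivity} \cite[Chapter 10]{OD}. For fixed $p$ and $m\ge2$, a polynomial $f$ of degree $D$ in $\xi$ satisfies $\|f\|_{L^m}\le C^D\|f\|_{L^2}$. By Minkowski's inequality this also holds for polynomials with values in a Euclidean space.
\item \emph{Dimension reduction} \cite{JL}. Given $2n$ vectors of norm at most one and $0<\theta<1$, there are vectors in dimension $C\theta^{-2}\log n$ with the same Gram matrix up to an entrywise error $\theta$.
\end{itemize}

\section{Main results}
Lemma~\ref{lem:cert} can only certify that $X_\tau=M$. To locate $X_\tau$ elsewhere, we use the duality gap.

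\begin{theorem}\label{thm:gap}
Suppose that $\PO X=\PO M$, that $\|W\|\le\tau$, and that $A+W$ is supported on $\Omega$. Then
\[
\tfrac12\|X-X_\tau\|_F^2\le\Phi(X)-\langle A+W,M\rangle+\tfrac12\|A\|_F^2
=\tau\|X\|_*-\langle W,X\rangle+\tfrac12\|X-A\|_F^2 .
\]
\end{theorem}

\begin{proof}
Strong convexity gives $\frac12\|X-X_\tau\|_F^2\le\Phi(X)-\Phi(X_\tau)$. Moreover $\Phi(X_\tau)\ge\langle W,X_\tau\rangle+\langle A,X_\tau\rangle-\frac12\|A\|_F^2$. Finally, $A+W$ has the same inner product with $X_\tau$, $M$ and $X$.
\end{proof}

\subsection{Vanishing sampling ratio}
Assume (I). For a matrix $A$ and $i\in\N$, define $m_i(0)=1$ and
\begin{equation}\label{rec}
m_i(k)=\sum_{l+l'=k-1}m_i(l)\sum_{j\in\N}A_{ij}^2\,m_j(l').
\end{equation}
Thus $m_i(k)$ is the sum of $\prod_eA_e^2$ over rooted plane trees with $k$ edges $e$, and over all assignments of labels in $\N$ to the vertices that give the root the label $i$. If $\|A\|_{\infty,2}\le1$, then $m_i(k)\le4^k$.

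Consider also the infinite tree with root labelled $i$, in which a vertex labelled $j$ has one child of each label $j'$, attached with weight $A_{jj'}$. By \eqref{rec}, $m_i(k)$ is the $2k$-th moment of its spectral measure at the root. Hence $m_i(k)^{1/k}$ is nondecreasing in $k$. Put $m_i(l/2)=0$ for odd $l$.

The first lemma is Wigner's moment computation with a variance profile.

\begin{lemma}\label{lem:wig}
Let $A$ be as in Lemma~\ref{lem:free} and let $G=\xi\circ A$. For each fixed $l$,
\[
\max_{i,j\in\N}\E\big|(G^l)_{ij}-1_{i=j}\,m_i(l/2)\big|^2\to0 .
\]
\end{lemma}

\begin{proof}
Expand the first two moments of $(G^l)_{ij}$ over walks, or pairs of walks, from $i$ to $j$. Group these by their finitely many shapes. An edge $e$ used $s$ times contributes $0$ if $s=1$, contributes $A_e^2$ if $s=2$, and contributes at most $A_e^2(\epsilon/\sqrt p)^{s-2}=o(A_e^2)$ in absolute value if $s>2$.

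Summing the labels along a spanning tree rooted at $i$ gives at most $1$. It gives at most $\epsilon^2$ if a second label $j\ne i$ is prescribed. Each edge outside the spanning tree gives a further factor $\epsilon^2$. So only $i=j$ and trees with every edge used twice survive. A closed walk on a tree uses each edge an even number of times, so two such walks share only the root. Allowing equal labels changes the sums by $O(\epsilon^2)$. The two moments are therefore $1_{i=j}m_i(l/2)+o(1)$ and $1_{i=j}m_i(l/2)^2+o(1)$.
\end{proof}

The next lemma splits $M$ into a part near the ball of radius $t$ and a remainder whose observed entries can be fitted cheaply.

\begin{lemma}\label{lem:split}
Fix $t>0$ and $0<\eta<1$. There are deterministic matrices $A,A'$ and a random matrix $Z$ with the following properties.

{\rm(a)} $|A_{ij}|\le|M_{ij}|$ and $\|A\|_*=O(\sqrt{rn})$.

{\rm(b)} $\|A'\|_\fr\le t$ and $\|A-A'\|_F\le4\eta\sqrt n$.

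{\rm(c)} W.h.p.\ $\|Z\|_F^2=O(pn)$ and $tp^{-1/2}\|Z\|_*\le\langle A,M-A\rangle+\eta n$.

{\rm(d)} $\|\PO(M-A-Z)\|_F^2=o(pn)$.
\end{lemma}

\begin{proof}
Fix an even $k\ge1/\eta$ with $k(1+\eta)^{-k}\le\eta$. Let $A$ minimize the coercive function
\[
\tfrac12\|M-A\|_F^2+\frac1{4kt^{2k}}\sum_{i\in\N}m_i(k).
\]
Differentiating the sum in $A_{ij}^2$ marks an edge with labels $i,j$. Re-root the tree at that edge. There are $2k$ choices for the original root corner, so the derivative is $2k\sum_{l+l'=k-1}m_i(l)m_j(l')$. Stationarity now gives
\[
M-A=A\circ\Lambda,\qquad\Lambda_{ij}=t^{-2k}\sum_{l+l'=k-1}m_i(l)m_j(l')\ge0 .
\]
Thus $A_{ij}=M_{ij}/(1+\Lambda_{ij})$, and by \eqref{rec},
\begin{equation}\label{energy}
\tfrac12t^{-2k}\sum_{i\in\N}m_i(k)=\langle A,M-A\rangle\le n .
\end{equation}

(a) The entrywise bound is clear. We have $\Lambda_{ij}=\langle z_i,z'_j\rangle$ with $z_i,z_j'$ in a fixed cube $[0,C]^k$. There $1/(1+\langle z,z'\rangle)$ agrees with a smooth periodic function, whose Fourier series converges absolutely. Each Fourier mode multiplies $M$ on both sides by diagonal unitary matrices. Hence $\|A\|_*\le C\|M\|_*$.

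(b) Call $i$ bad if $m_i(k)>((1+\eta)t)^{2k}$. By \eqref{energy}, at most $2n(1+\eta)^{-2k}$ indices are bad. Put $u=(1+\eta)^2t$ and $x_i=\sum_{l<k/2}m_i(l)u^{-2l-1}\ge1/u$. If $i$ is not bad, then $m_i(l)u^{-2l}\le(1+\eta)^{-2l}$ for $l\le k$. So \eqref{rec} gives
\[
1+x_i\sum_jA_{ij}^2x_j\le\sum_{l<k}m_i(l)u^{-2l}\le ux_i+\eta\le(1+\eta)ux_i .
\]
Form $A'$ by setting the bad rows and columns of $A$ to zero and dividing by $(1+\eta)^3$. Before the division, the choice $y_i=1/x_i$ bounds \eqref{free} by $(1+\eta)u$. Hence $\|A'\|_\fr\le t$. Also $\|A-A'\|_F\le\sqrt{2n}(1+\eta)^{-k}+3\eta\sqrt n\le4\eta\sqrt n$.

(c) Let $G=\xi\circ A$ and $Z=\sqrt p\,t^{-2k}G^{2k-1}$. By Lemma~\ref{lem:free}, w.h.p.\ $\|G\|\le3$, which gives the Frobenius bound. Apply $x^{2k-1}\le x^{2k}+1/(2k)$ to the singular values of $G/t$. Lemma~\ref{lem:wig} and \eqref{energy} then give the nuclear bound.

(d) Fix a position $(i,j)$. Let $G_\pm,Z_\pm$ be the matrices obtained by forcing it into or out of $\Omega$. Then $\|G_\pm-G\|\le\epsilon/\sqrt{pq}=o(1)$. The event $\mathcal E=\{\|G_-\|\le4\}$ is independent of $\xi_{ij}$. It contains $\{\|G\|\le3\}$ and is contained in $\{\|G\|\le5\}$. Telescoping gives
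\[
(Z_+-Z_-)_{ij}=\frac{A_{ij}}{\sqrt q\,t^{2k}}\sum_{l+l'=2k-2}\big[(G_+^l)_{ii}(G_-^{l'})_{jj}+(G_+^l)_{ij}(G_-^{l'})_{ij}\big].
\]
By Lemma~\ref{lem:wig}, on $\mathcal E$ this equals $A_{ij}\Lambda_{ij}=(M-A)_{ij}$ up to an error whose $L^2$ norm is $o(1)|A_{ij}|$, uniformly in $i,j$. Therefore
\begin{align*}
\E\big[1_{\|G\|\le3}1_{(i,j)\in\Omega}(M-A-Z)_{ij}^2\big]
&\le o(p)A_{ij}^2+2p\,\E\big[1_{\mathcal E}(Z_-)_{ij}^2\big]\\
&\le o(p)A_{ij}^2+(2p/q)\,\E\big[1_{\|G\|\le5}Z_{ij}^2\big].
\end{align*}
The sum over all positions is $o(pn)+O(p^2n)=o(pn)$. Markov's inequality proves (d).
\end{proof}

\begin{theorem}\label{thm:sparse}
Assume {\rm(I)}, fix $t>0$, and let $\tau=t\rho/\sqrt p$. Let $\Pi$ be the point of $\{A:\|A\|_\fr\le\tau\sqrt p\}$ nearest to $M$ in Frobenius norm. Then
\[
\|X_\tau-\Pi\|_F=o(\rho\sqrt n).
\]
If $M$ is balanced, then $\|X_\tau-\min\{1,t/2\}M\|_F=o(\|M\|_F)$.
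\end{theorem}

\begin{proof}
Take $A,A',Z$ from Lemma~\ref{lem:split}. The matrix $X=A+Z+\PO(M-A-Z)$ is feasible, and $\|X-A\|_F=o(\sqrt n)$. Both $\tau\|A\|_*$ and $\tau\sqrt n\|\PO(M-A-Z)\|_F$ are $o(n)$. Hence w.h.p.
\[
\Phi(X)\le\langle A,M-A\rangle+\tfrac12\|A\|_F^2+2\eta n=\tfrac12\|M\|_F^2-\tfrac12\|M-A\|_F^2+2\eta n .
\]

Monotonicity of $\|\cdot\|_\fr$ implies $|\Pi_{ij}|\le|M_{ij}|$. Let $A_1=(1-\eta)\Pi$ and $W=\sqrt{q/p}\,\xi\circ A_1$. By \eqref{xi}, $A_1+W$ is supported on $\Omega$. By Lemma~\ref{lem:free}, $\|W\|\le\tau$ w.h.p. The variable $\langle W,M\rangle$ is centered with variance at most $n\epsilon^2/p$, so it is $o(n)$. Theorem~\ref{thm:gap}, applied to $X,A_1,W$, yields w.h.p.
\[
\|X-X_\tau\|_F^2\le\|M-\Pi\|_F^2-\|M-A'\|_F^2+C\eta n\le-\|A'-\Pi\|_F^2+C\eta n ,
\]
with $C$ absolute. The last step holds because $A'$ lies in the ball onto which $\Pi$ is the projection. Thus $\|X_\tau-\Pi\|_F\le C\sqrt{\eta n}$ w.h.p., and $\eta$ is arbitrary.

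Now let $M$ be balanced. If $t\ge2$, then $\Pi=M$. If $t<2$, then $A_0=tM/2$ lies in the ball. Summing the bracket in \eqref{free} over $i$ and using $y+x^2/y\ge2x$ gives $\sum_{i\in\N}\|\Pi_i\|\le nt$. Hence $\langle\Pi,M\rangle\le nt/2$, and the projection inequality gives
\[
\|\Pi-A_0\|_F^2\le\langle M-A_0,\Pi-A_0\rangle\le(1-t/2)(t/2)(n-\|M\|_F^2)=o(n).\qedhere
\]
\end{proof}

The scale $\rho\sqrt n$ is comparable to $\|M\|_F$ whenever $\mu$ and the condition number of $M$ are bounded.

\subsection{Fixed sampling ratio}\label{fixed}
Assume (II). Let $\nu$ be the semicircle law on $[-2,2]$, and let $s_a(x)=\operatorname{sgn}(x)(|x|-a)_+$. Put
\[
h(a)=\int xs_a(x)\,d\nu,\qquad v(a)=\int s_a(x)^2\,d\nu .
\]
The function $h$ decreases from $1$ to $0$ on $[0,2]$. Let $a_*$ solve $h(a_*)=p$. For $0<a\le a_*$, define
\[
\alpha=\frac p{h(a)}\in(p,1],\qquad b=\sqrt{\frac{h(a)^2}p-v(a)} .
\]
Since $h\ge p$, we have $b^2\ge h-v=a\int|s_a|\,d\nu>0$. Also
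\[
(b^2)'=2\int_{|x|>a}\Big(|x|-a-\frac hp|x|\Big)d\nu<0 .
\]
So $a\mapsto a/b$ is an increasing bijection from $(0,a_*]$ onto $(0,\gamma(p)]$, where $\gamma(p)^2=a_*/\int|s_{a_*}|\,d\nu$. The substitution $a_*=2\cos\theta$ gives \eqref{param}.

We first equalize the rows and columns. Call $B$ \emph{flat} if, for some $\delta=n^{-c}$, we have $\|B\|_\infty\le\delta$ and $1-\delta\le\|B_i\|^2\le1$ for all $i\in\N$. A flat matrix need not have low rank.

\begin{lemma}\label{lem:flat}
There are deterministic flat matrices $B^\pm$ and numbers $\lambda\to1$ with $B^++B^-=2\lambda M$. If $M$ is balanced, then $\|B^+-M\|_F=o(\sqrt n)$.
\end{lemma}

\begin{proof}
Let $d_i=1+n^{-1/2}-\|M_i\|^2$. Over the rows, and also over the columns, these numbers sum to $D=n+\sqrt n-\|M\|_F^2\ge\sqrt n$. Let $\Delta_{ij}=\pm\sqrt{d_id_j/D}$. Then $\|\Delta_i\|^2=d_i$, $\|\Delta\|_F^2=D$ and $\|\Delta\|_\infty\le2n^{-1/4}$. By Hoeffding's inequality, some choice of signs gives $|\langle M_i,\Delta_i\rangle|\le Cn^{-1/4}\sqrt{\log n}$ for all $i$. Take $B^\pm=\lambda(M\pm\Delta)$ with $\lambda^{-2}=1+n^{-1/5}$.
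\end{proof}

The graphs below, their relation to Chebyshev polynomials, and the iteration in Lemma~\ref{lem:fix} are a bipartite form of the construction of Potechin and Xu \cite{PX}. They work with an unweighted matrix of unbiased signs. We need the weights $B$ and an arbitrary $p$, so we prove everything that we use. Our estimates concern rows and columns, and we do not need their spectral norm bounds.

We define \emph{blocks} and \emph{chains} recursively. Each is a graph with a source and a target.
\begin{itemize}
\item A single edge, denoted by $\bullet$, is a block.
\item A chain $w=Q_1\cdots Q_k$ consists of $k$ blocks glued target to source. The empty chain is a single vertex.
\item If $k\ge3$ is odd, joining the source and target of $w$ by a new edge gives a block $[w]$.
\end{itemize}
The copies of $\bullet$ form a Hamiltonian path from source to target, called the \emph{spine}. A block other than $\bullet$ is an even polygon with noncrossing chords. It is therefore $2$-connected and has only one Hamiltonian cycle. So the graph and its ordered terminals determine the block, and no nontrivial automorphism fixes both terminals. Write $\bar Q$ for $Q$ with its terminals exchanged.

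A \emph{labelling} $\phi$ is an injection of the vertices into $\N$ that sends edges to row--column pairs. Fix a flat $B$. Let $B_\phi$ be the product of the entries of $B$ over the spine, and $\xi_\phi$ the product of the entries of $\xi$ over all edges. Define
\[
(G_w)_{ij}=\sum_{\phi:\ \text{source}\mapsto i,\ \text{target}\mapsto j}B_\phi\xi_\phi\qquad(i,j\in\N).
\]
Then $G_\emptyset=I$, $G_\bullet=\xi\circ B$, $G_{[w]}=\xi\circ G_w$ and $G_Q^*=G_{\bar Q}$. Summing along the spine shows that
\begin{equation}\label{rule}
\sum_\phi B_\phi^2\le1\ \text{ if one label is prescribed},\qquad
\sum_\phi B_\phi^2\le\delta^2\ \text{ if two are}.
\end{equation}
Let $\mathcal H$ be the space of $\mathbb R^{\N}$-valued functions of $\xi$, with $\|f\|_{\mathcal H}^2=\E\|f\|^2$. The vectors $\big(\prod_{e\in J}\xi_e\big)e_i$, for sets $J$ of positions and $i\in\N$, form an orthonormal basis.

\begin{lemma}\label{lem:prod}
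For each block $Q$ there is $C=C(Q,p)$ such that the following hold for all $L\ge2$.

{\rm(a)} If $f\in\mathcal H$ has degree at most $L$, then $\|G_Qf\|_{\mathcal H}\le L^{CL}\|f\|_{\mathcal H}$.

{\rm(b)} If the chain $w$ has at most $L$ vertices, then every column of
\[
G_QG_w-G_{Qw}-1_{\{w=\bar Qw'\}}G_{w'}
\]
has $\mathcal H$-norm at most $L^{CL}\delta$.
\end{lemma}

\begin{proof}
Both parts concern $G_Qf$ for $f=\sum_\psi f_\psi\xi_\psi e_{\psi(o)}$. Here $\psi$ runs over the labellings of a graph $\Gamma$ with root $o$, and only $o$ may be isolated. In (a), the given vector is a sum of at most $L^{CL}$ such vectors. We use one labelling per basis vector, so that $\sum f_\psi^2$ is at most the squared norm of the given vector. In (b) we may assume $w\ne\emptyset$. For column $j$ we take $\Gamma=w$, rooted at its source, and $f_\psi=B_\psi1_{\psi(\text{target})=j}$. Then $\sum f_\psi^2\le1$.

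Group the terms of $G_Qf$ by the way the labellings of $Q$ and $\Gamma$ overlap. This gives a graph $Q\cup\Gamma$ in which $o$ is the target of $Q$. On each common edge expand $\xi^2=1+\xi(q-p)/\sqrt{pq}$, and call the edge \emph{erased} if the term $1$ is chosen. There are at most $L^{CL}$ resulting patterns.

Fix a pattern. Call a vertex \emph{hidden} if all its edges are erased and it is neither the source of $Q$ nor, in (b), the target of $w$. Hidden vertices are common to $Q$ and $\Gamma$. Let $\partial$ be the set of common vertices that are not hidden. Every neighbor of a hidden vertex is hidden or lies in $\partial$. Since $Q$ is connected, $o$ is common, and the source of $Q$ is not hidden, we have $\partial\ne\emptyset$.

The basis vector produced by a term depends only on the labels of the vertices that are not hidden, and it determines these labels up to a permutation. Apply the Cauchy--Schwarz inequality to the sum over these permutations, and then to the sum over hidden labels. The squared norm of the contribution of the pattern is at most
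\[
L^{CL}\sum_\psi f_\psi^2\sum_{\phi=\psi\text{ on }\partial}B_\phi^2 ,
\]
where $\phi$ labels $Q$. By \eqref{rule}, this proves (a). It also gives the bound in (b) for all patterns with $|\partial|\ge2$.

It remains to treat $\partial=\{z\}$ in (b). If no vertex is hidden, then $o$ is the only common vertex, and the pattern gives $G_{Qw}$.

Otherwise every vertex of the connected graph $Q-z$ is hidden. Then $z$ is the source of $Q$, all edges of $Q$ are erased, and $Q\subset w$. Let $Q_1$ be the first block of $w$. The graph $Q_1-z$ is connected and contains the hidden vertex $o$. So all its vertices are hidden, and $Q_1\subset Q$. If the target of $Q_1$ were hidden, it would not be the target of $w$. It would then have erased edges in two blocks of $w$ and would be a cut vertex of $Q$, which is impossible. So the target of $Q_1$ is $z$. As $Q-z$ is connected and contains $o$, it follows that $Q\subset Q_1$.

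Thus $w=\bar Qw'$, and in that case there is exactly one such pattern. Its contribution is $G_{w'}$ with each term multiplied by $\sum_\phi B_\phi^2$. In this sum $\phi$ has a prescribed label at $z$ and avoids the other labels of $w'$. Each step along the spine has total weight between $1-\delta-L\delta^2$ and $1$, so the multiplier is $1+O(L\delta)$. By \eqref{rule}, replacing it by $1$ changes a column by at most $CL\sqrt{L!}\,\delta$ in $\mathcal H$.
\end{proof}

Take finitely many real coefficients $c_Q=c_{\bar Q}$, independent of $n$ and not all zero. We call $G=\sum c_QG_Q$ a \emph{block sum} of variance $\sigma^2=\sum c_Q^2$. It is the dilation of an $n\times n$ matrix. Put
\[
G^{[k]}=\sum c_{Q_1}\cdots c_{Q_k}G_{Q_1\cdots Q_k}.
\]
Let $P_0=1$, $P_1=x$ and $P_{k+1}=xP_k-P_{k-1}$. These are the orthonormal polynomials of $\nu$.

\begin{lemma}\label{lem:semi}
For a block sum $G$ there is $c>0$ such that w.h.p., for all $k\le3(\log\log n)^2$ and all $i\in\N$,
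\[
\|G^{[k]}-\sigma^kP_k(G/\sigma)\|_{\infty,2}\le n^{-c},\qquad
\Big|(G^k)_{ii}-\sigma^k\int x^k\,d\nu\Big|\le n^{-c}.
\]
In particular, the spectral distribution of $G/\sigma$ converges to $\nu$ with all moments, in probability.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:prod}(b) gives $GG^{[k]}=G^{[k+1]}+\sigma^2G^{[k-1]}+R_k$, where the columns of $R_k$ have $\mathcal H$-norm at most $(k+1)^{Ck}\delta$. The symmetric matrices $E_k=G^{[k]}-\sigma^kP_k(G/\sigma)$ have degree $O(k)$ in $\xi$. They satisfy $E_0=E_1=0$ and $E_{k+1}=GE_k-\sigma^2E_{k-1}-R_k$. By Lemma~\ref{lem:prod}(a), their columns have $\mathcal H$-norm at most $(k+1)^{Ck^2}\delta=n^{o(1)}\delta$. Hypercontractivity with a large fixed exponent, Markov's inequality and a union bound give the first estimate.

For the second, expand $x^k$ in the $P_l$. The coefficients are at most $2^k$ in absolute value, and $G^{[l]}$ has zero diagonal for $l\ge1$.
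\end{proof}

We can now solve the optimality conditions of \eqref{svt} approximately.

\begin{lemma}\label{lem:fix}
Fix $0<a\le a_*$ and $0<\eta<1$. There exist
\begin{itemize}
\item block sums $G,G'$ of variances $\sigma^2,\sigma'^2$, with $1-\eta\le\sigma\le1$ and $\sigma'\le\eta$;
\item a number $b'$ with $|b'-b|\le\eta$, and an odd polynomial $s$ with $|s-s_a|\le\eta$ on $[-2,2]$;
\item a finite linear combination $S$ of matrices $G_w$, with $\|S-s(G)\|_{\infty,2}\le n^{-c}$ w.h.p.;
\end{itemize}
such that
\begin{equation}\label{supp}
\POc(\alpha b'B+G+qG'-\alpha S)=0,\qquad\PO(\alpha b'B-pG'-\alpha S)=0 .
\end{equation}
The number $b'$ and all the coefficients depend only on $a$, $p$ and $\eta$.
\end{lemma}

\begin{proof}
Write $DF(x,y)=(F(x)-F(y))/(x-y)$. The recurrence gives $DP_k=\sum_{l+l'=k-1}P_l(x)P_{l'}(y)$. So for a polynomial $g=\sum g_kP_k$,
\begin{equation}\label{dir}
\iint Dg\,d\nu\,d\nu=\int xg\,d\nu,\qquad\iint(Dg)^2\,d\nu\,d\nu=\sum kg_k^2 .
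\end{equation}
Approximate $s_a'$ boundedly and almost everywhere on $[-2,2]$ by even polynomials, and integrate. This gives odd polynomials that tend to $s_a$ uniformly, with divided differences converging in $L^2(\nu\otimes\nu)$. In particular the first identity in \eqref{dir} holds for $s_a$.

Let $g_*=(px-\alpha s_a)/\sqrt{pq}$. It is orthogonal to $x$, and $pq(1-\int g_*^2\,d\nu)=p-\alpha^2v=\alpha^2b^2$. The function $\alpha Ds_a$ takes values in $[0,1]$, has mean $p$, and lies in $(0,1)$ on a set of positive measure. Its variance is therefore less than $pq$, which means that $\iint(Dg_*)^2<1$. Use the approximations above and remove their $P_1$ components, which tend to zero. We obtain a polynomial
\[
g=\sum_{k\ge3\text{ odd}}g_kP_k,\qquad\kappa:=\sum kg_k^2<1,
\]
as close to $g_*$ on $[-2,2]$ as we wish. Put $\beta=(1-\sum g_k^2)^{1/2}$ and $b'=\sqrt{pq}\,\beta/\alpha$. Then $b'$ is close to $b$.

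Define $c_\bullet=\beta$ and $c_{[Q_1\cdots Q_k]}=g_kc_{Q_1}\cdots c_{Q_k}$. Let $G_{(d)}$ be the block sum with these coefficients over the blocks whose brackets are nested to depth at most $d$. The variances satisfy $\sigma_0^2=\beta^2$ and $\sigma_{d+1}^2=\beta^2+\sum g_k^2\sigma_d^{2k}$. Hence $0\le1-\sigma_{d+1}^2\le\kappa(1-\sigma_d^2)$, and $\sigma_d\to1$. For a large $d$, take $G=G_{(d)}$ and $G'=G_{(d+1)}-G_{(d)}$. The latter has variance $\sigma_{d+1}^2-\sigma_d^2$. Define $S$ and $s$ by
\[
\alpha S=pG-\sqrt{pq}\sum g_kG^{[k]},\qquad\alpha s(x)=px-\sqrt{pq}\sum g_k\sigma^kP_k(x/\sigma).
\]
Then $s$ is close to $s_a$, and Lemma~\ref{lem:semi} bounds $S-s(G)$.

Finally let $H=\beta B+\sum g_kG^{[k]}$. By construction, $\xi\circ H=G+G'$ and $\sqrt{pq}\,H=\alpha b'B+pG-\alpha S$. Applying \eqref{xi} to $H$ gives \eqref{supp}.
\end{proof}

\begin{theorem}\label{thm:dense}
Assume {\rm(II)} and let $M$ be balanced. Fix $0<a\le a_*$ and let $\tau=\rho a/b$. There are random matrices $G$, whose dilations have spectral distribution converging to $\nu$ with all moments in probability, such that
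\[
\Big\|X_\tau-\alpha M-(1-\alpha)\frac\rho b\,s_a(G)\Big\|_F=o(\|M\|_F).
\]
Moreover,
\begin{equation}\label{err}
\frac{\|X_\tau-M\|_F^2}{\|M\|_F^2}\to\frac{(h(a)-p)^2}{h(a)^2-p\,v(a)}\quad\text{in probability}.
\end{equation}
If $a<a_*$, then $\operatorname{rank}X_\tau\ge(\nu\{|x|>a\}-o(1))\,n$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:fix} with $B=B^+$. By Lemma~\ref{lem:semi}, w.h.p.\ both $\|G'\|_F$ and $\|S-s_a(G)\|_F$ are at most $2\eta\sqrt n$. Now let $\eta\to0$ sufficiently slowly with $n$. Then $G$ has the stated limit. Put
\[
X^\circ=\alpha M+(1-\alpha)s_a(G)/b,\qquad W=(G-s_a(G))/b .
\]
By \eqref{supp} and Lemma~\ref{lem:flat}, both $\POc(X^\circ+W)$ and $\PO(M-X^\circ)$ have Frobenius norm $o(\sqrt n)$. Also $\|W\|\le a/b=\tau$. So Theorem~\ref{thm:gap} applies to
\[
X=X^\circ+\PO(M-X^\circ),\qquad A=X^\circ-\POc(X^\circ+W),
\]
and $\|X-A\|_F^2=o(n)$. The sublinear function $\tau\|\cdot\|_*-\langle W,\cdot\rangle$ vanishes at $s_a(G)$. Its value at $X$ is therefore at most $2\tau(\|M\|_*+\|X-X^\circ\|_*)=o(n)$. Hence $\|X_\tau-X^\circ\|_F=o(\sqrt n)$.

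The squares of the $r=o(n)$ largest singular values of $G$ sum to $o(n)$, so $\langle M,s_a(G)\rangle=o(n)$. The squared relative error thus tends to $(1-\alpha)^2(1+v/b^2)$, which equals the limit in \eqref{err}. If $a<a_*$, then $\alpha<1$. The rank bound follows from the Eckart--Young theorem, because $X_\tau-\alpha M$ approximates $(1-\alpha)s_a(G)/b$ within $o(\sqrt n)$ and $r=o(n)$.
\end{proof}

\subsection{The end of the path}
For balanced $M$, Theorems~\ref{thm:sparse} and~\ref{thm:dense} show where the error becomes $o(\|M\|_F)$. To prove that it becomes exactly zero there, we need two ways of correcting a certificate.

The first is the golfing scheme of Gross \cite{Gr}, with row and column norms as in Chen \cite{Ch}. Let $N(A)=\max\{\|A\|_{\infty,2},\|A\|_\infty/\epsilon\}$. Let $\ell(W)$ be the largest norm of a row of $WV$ or $W^*U$. Bounding the three terms of $\PT W$ separately gives
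\begin{equation}\label{tan}
N(\PT W)\le2\ell(W)+2\epsilon\|W\| .
\end{equation}

\begin{lemma}\label{lem:golf}
Suppose that $\epsilon^2\log^2n=o(p)$, and let $A\in\mathrm T$ be deterministic. The following hold w.h.p., with a failure probability bounded independently of $A$.

{\rm(a)} $N(\PT(p^{-1}\PO A-A))\le C\epsilon\sqrt{\log n/p}\;N(A)$.

{\rm(b)} Some $Y=\PO Y$ satisfies $\PT Y=A$ and $\|\PTc Y\|\le Cp^{-1/2}\log n\;N(A)$.
\end{lemma}

\begin{proof}
Let $N(A)=1$ and $W=p^{-1}\PO A-A$. Apply Bernstein's inequality to $W$ with $v=1/p$ and $R=\epsilon/p$. Apply it to the rows of $WV$ and $W^*U$ with $v=R=\epsilon^2/p$. Whenever $p\ge\epsilon^2\log n$, this gives
\[
\|W\|\le C\sqrt{\log n/p},\qquad\ell(W)\le C\epsilon\sqrt{\log n/p}
\]
with probability $1-n^{-3}$. Now \eqref{tan} proves (a).

For (b), write $\Omega$ as a union of $J=\lceil\log n\rceil$ independent samples $\Omega_j$ of density $p'\ge p/J$. Put $A_0=A$, $Y_j=\mathcal P_{\Omega_j}A_{j-1}/p'$ and $A_j=A_{j-1}-\PT Y_j$. Applied conditionally at each step, the bounds above give $N(A_j)\le e^{-j}$ and $\sum\|\PTc Y_j\|\le C\sqrt{\log n/p'}$. In particular $\|A_J\|_F\le1$. Take $Y=\sum Y_j+\PO\PT(\PT\PO\PT)^{-1}A_J$. By Lemma~\ref{lem:iso}, the last term has Frobenius norm at most $\sqrt{2/p}$.
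\end{proof}

The second correction turns small rows and columns into a small spectral norm by changing only observed entries. It must hold for all matrices at once, because we apply it to matrices that depend on $\Omega$. Its proof combines dimension reduction with counting, as in the theory of large margin classifiers \cite{AV}.

\begin{lemma}\label{lem:fill}
Let $p$ be fixed. W.h.p., for every matrix $R$ there is a matrix $R'$ with $\POc R'=\POc R$ and $\|R'\|\le C\log^2n\,\|R\|_{\infty,2}$.
\end{lemma}

\begin{proof}
Let $\|R\|_{\infty,2}=1$. By duality, it suffices to prove $\langle R,Z\rangle\le C\log^2n$ whenever $\PO Z=0$ and $\|Z\|_*\le1$. The singular value decomposition gives $Z_{ij}=x_ix_j\langle u_i,u_j\rangle$ for rows $i$ and columns $j$, with $x_i\ge0$, $\sum_{\N}x_i^2\le2$ and $\|u_i\|\le1$. We take $u_i=0$ when $x_i=0$. Then $\langle u_i,u_j\rangle=0$ on $\Omega$.

For $\theta=2^{-l}\in[1/n,1/2]$, let $\Gamma_\theta$ be the bipartite graph of the positions with $|\langle u_i,u_j\rangle|>\theta$. We claim that w.h.p., for all $Z$, $\theta$ and $m$, any $m$ vertices span at most $Cm\theta^{-2}\log^2n$ edges of $\Gamma_\theta$.

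To see this, reduce the dimension to $d=O(\theta^{-2}\log n)$ and round the coordinates to multiples of $n^{-3}$, changing inner products by at most $\theta/4$. On the chosen vertices, consider the graph of the positions whose new inner product exceeds $\theta/2$ in absolute value. It contains the edges of $\Gamma_\theta$ and avoids $\Omega$. It also belongs to a deterministic family of at most $n^{Cmd}$ graphs. A fixed graph with $k$ edges avoids $\Omega$ with probability at most $e^{-pk}$. A union bound proves the claim.

Repeatedly deleting a vertex of least degree now assigns each edge of $\Gamma_\theta$ to one endpoint, with at most $D=C\theta^{-2}\log^2n$ edges per vertex. Write $i\to j$ if the edge $ij$ is assigned to $i$. Then
\[
\sum_{i\to j}|R_{ij}|x_ix_j\le\Big(\sum_{i\to j}x_i^2\Big)^{1/2}\Big(\sum_{i,j\in\N}R_{ij}^2x_j^2\Big)^{1/2}\le2\sqrt D .
\]
So the positions with $\theta<|\langle u_i,u_j\rangle|\le2\theta$ contribute at most $C\log n$ to $\langle R,Z\rangle$. There are $O(\log n)$ values of $\theta$. The remaining positions contribute at most $(2/n)\|R\|_F\le2$.
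\end{proof}

\begin{theorem}\label{thm:exact}
Let $\gamma=2/\sqrt p$ under {\rm(I)} and $\gamma=\gamma(p)$ under {\rm(II)}. Fix $0<\eta<1$. Then w.h.p.\ $X_\tau=M$ for all $\tau\ge(1+\eta)\gamma\rho$. If $M$ is balanced, then w.h.p.\ $X_\tau\ne M$ for all $\tau\le(1-\eta)\gamma\rho$.
\end{theorem}

\begin{proof}
Write $\Omega=\Omega_0\cup\Omega_1$ with independent samples of densities $p_0=(1-\zeta)p$ and $p_1\ge\zeta p$. Here $\zeta>0$ is fixed and small enough in terms of $\eta$ and, under (II), of $p$. We shall construct a matrix $W$, depending only on $\Omega_0$, such that w.h.p.
\begin{equation}\label{goal}
M+W\text{ is supported on }\Omega_0,\qquad\|W\|\le(1+\eta/2)\gamma,\qquad N(\PT W)=o(1/\log n).
\end{equation}
Suppose that this has been done. Apply Lemma~\ref{lem:golf}(b) on $\Omega_1$ to $\PT W$ and to $UV^*$, noting that $N(UV^*)\le\epsilon$. We obtain $Y_1,Y_2$ with $\|\PTc Y_1\|=o(\gamma)$ and $\|\PTc Y_2\|=o(1)$. Then $Y=M+W-Y_1+\tau Y_2$ satisfies Lemma~\ref{lem:cert} for every $\tau\ge(1+\eta)\gamma$.

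Under (I), take $W=p_0^{-1}\mathcal P_{\Omega_0}M-M$. Lemmas~\ref{lem:free} and~\ref{lem:golf}(a) give \eqref{goal}.

Under (II), let $B$ be flat. Apply Lemma~\ref{lem:fix} on $\Omega_0$, with tolerance $\zeta$ and $a=a_*(p_0)$, so that $\alpha=1$. With $K=G+(1-p_0)G'-S$, the matrix $b'B+K$ is supported on $\Omega_0$.

Call a matrix \emph{negligible} if its $\|\cdot\|_{\infty,2}$ norm is $o(\log^{-j}n)$ for every fixed $j$. Let $G$ be any block sum, $F$ an odd polynomial and $u>2\sigma$. Then $F(G)1_{|G|>u}$ is negligible. Indeed, take $k=\lceil(\log\log n)^2\rceil$. For $|x|>u$ we have $F(x)^2\le C(x/u)^{2k}$, with $C$ independent of $k$. By Lemma~\ref{lem:semi}, the squared norm of row $i$ is therefore at most
\[
Cu^{-2k}(G^{2k})_{ii}\le C(2\sigma/u)^{2k}+n^{-c+o(1)} .
\]

Use this for $G$ with $F(x)=x-s(x)$ and $u$ slightly above $2$. Use it also for $G'$ with $F(x)=x$ and $u=3\zeta$. Since $|x-s_a(x)|\le a$, we get $K=K_1+K_2$ with $\|K_1\|\le a+5\zeta$ and $K_2$ negligible. Replace $K_2$ by the matrix that Lemma~\ref{lem:fill} supplies on $\Omega_0$, and call the new sum $K'$. Then $b'B+K'$ is still supported on $\Omega_0$, we have $\|K'\|\le a+6\zeta$ w.h.p., and $K'-K$ is negligible.

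By orthogonality and \eqref{rule}, each fixed chain $w$ of odd length satisfies
\[
\E\Big\|\sum_j(G_w)_{ij}\,e_j^*V\Big\|^2\le C\sum_{\phi:\ \text{source}\mapsto i}B_\phi^2\,\epsilon^2\le C\epsilon^2
\]
for every row $i$. The same holds for columns, with $U$ in place of $V$. As $K$ is a fixed combination of such $G_w$, hypercontractivity gives $\ell(K)\le n^{-c}$ w.h.p. Hence $\ell(K')=o(1/\log n)$, and \eqref{tan} gives $N(\PT K')=o(1/\log n)$.

Carry this out for both matrices $B^\pm$ of Lemma~\ref{lem:flat}, and put $W=(K'_++K'_-)/(2\lambda b')$. As $\zeta\to0$, the ratio $(a+6\zeta)/b'$ tends to $\gamma(p)$. So \eqref{goal} holds for small $\zeta$, and the first assertion is proved.

If $M$ is balanced, then Theorem~\ref{thm:sparse} or~\ref{thm:dense} gives $X_\tau\ne M$ w.h.p.\ at $\tau=(1-\eta)\gamma$. Since $\Phi$ is affine in $\tau$, the set $\{\tau:X_\tau=M\}$ is an interval. It contains $(1+\eta)\gamma$, so it contains no $\tau\le(1-\eta)\gamma$.
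\end{proof}

The threshold involves $M$ only through $\rho$, which can be estimated from the data. With $\rho=1$, Bernstein's inequality gives
\[
\|(\PO M)_i\|^2=p\|M_i\|^2+O\big(\epsilon\sqrt{p\log n}+\epsilon^2\log n\big)
\]
for all $i$, w.h.p. Hence $\|\PO M\|_{\infty,2}=(1+o(1))\sqrt p\,\rho$, and we obtain a computable rule.

\begin{corollary}
Let $\gamma$ and $\eta$ be as in Theorem~\ref{thm:exact}. W.h.p., $M$ is the unique solution of \eqref{svt} whenever
\[
\tau\ge(1+\eta)\frac{\gamma}{\sqrt p}\,\|\PO M\|_{\infty,2}.
\]
For every balanced $M$, the statement is false with $1-\eta$ in place of $1+\eta$.
\end{corollary}

\section{Conclusion}
We have described the output of strongly convex matrix completion below the recovery threshold. Under sparse sampling it is a deterministic projection of $M$. At a fixed sampling ratio, for balanced $M$, it is a shrunken copy of $M$ plus a random matrix of rank proportional to $n$. The endpoint of the balanced paths gives the best constant in a recovery guarantee stated in terms of $\rho$.

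All these results are asymptotic, and we have not obtained rates. For unbalanced $M$, the path at fixed $p$ and the exact recovery threshold remain open; Theorem~\ref{thm:exact} gives only an upper bound on the latter. The path of the strongly convex model for robust principal component analysis in \cite{ZCCZ} is also not covered, since its optimality conditions involve entrywise as well as spectral thresholding.

\end{document}
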